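\documentclass[11pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\blacksquare$\vspace{3mm}}

\title{A Primal-Dual Analysis of Bandit Superprocesses:\\ Rewards Can Be Approximated in Polynomial Space,\\ but Costs Require Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A bandit superprocess is a discounted Markov decision process assembled from several smaller ones, called arms, of which one is advanced in each period. Cogill's primal-dual algorithm can be run on each arm separately, and the runs can be combined into a dual feasible solution for the whole process. If no run ever exchanges one action for another, this solution is optimal, and we recover the index theorem of Gittins and Whittle.

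This paper asks how hard it is to come close to the optimum in general, when the discount factor is part of the input. For nonnegative rewards, we give a primal-dual algorithm that finds a $(1-\epsilon)$-optimal policy. Its number of iterations is polynomial in $1/\epsilon$ and in the number of states and actions of the arms, and does not depend on the discount factor. The algorithm runs in polynomial space, and the problem it solves is PSPACE-complete. For nonnegative costs, we show that approximating the optimum within a factor $2^{N^{1-\zeta}}$ is EXPTIME-complete, where $N$ is the input length and $\zeta\in(0,1)$ is any constant. This holds even for arms of bounded size. It rules out polynomial time approximation algorithms without any unproven assumption.
\end{abstract}

\section{Introduction}

Many Markov decision processes (MDPs) describe several independent projects that compete for a single resource. In each period we choose one project and one action within it, and the other projects stay where they are. This model is called a \emph{bandit superprocess} \cite{nash}, and the projects are called \emph{arms}. Its state space is the product of the state spaces of the arms, so general methods for MDPs take time exponential in the number of arms.

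When each arm has one action per state, an index policy is optimal \cite{gittins}. Whittle extended this result to arms in which the best action does not depend on the value of an outside option \cite{whittle}. For other arms his formula is still a bound on the optimal value, and it is the basis of the methods in \cite{brown,hadfield}. Recent work studies an undiscounted version with acyclic arms. That version is NP-hard \cite{fu,scully}, which is the strongest published hardness result for frozen arms that we know of. Its maximization form has constant-factor approximation algorithms \cite{bowers,chawla25}. For minimization, the guarantees in \cite{chawla24} depend on the structure of the arms, and the authors of \cite{chawla25} note that their general method does not carry over. Stronger hardness results are known when idle arms also move \cite{pt}, or when a transition can depend on several state variables \cite{littman}.

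Our starting point is the primal-dual algorithm of Cogill \cite{cogill}, who sought an iteration bound that does not depend on the discount factor $\gamma$. He observed that each iteration either adds a new state or exchanges the action held at an old one, and that the exchanges are the obstacle to such a bound. As we will see, the exchanges are also what prevents a superprocess from being solved one arm at a time. We therefore ask Cogill's question for superprocesses: can they be solved, at least approximately, in a number of iterations that is polynomial in the size of the arms and independent of $\gamma$? Since $\gamma$ is written in binary, the horizon $1/(1-\gamma)$ may be exponential. Truncating the horizon then gives neither polynomially many iterations nor polynomial space.

We will first show that the answer is positive for rewards (Theorems 1 and 2). We solve first-passage problems within the arms and use them to scale a primal-dual iteration. The iteration acts on exponentially long vectors, but it can be carried out in polynomial space. We then show that costs behave differently: even an exponentially large approximation factor is EXPTIME-hard to achieve (Theorem 3). The proof prescribes the trajectories of Cogill's algorithm on the arms so that complementary slackness can be maintained only by carrying out a long computation. The same construction shows that PSPACE is the right class for rewards (Theorem 4).

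Several of our tools come from elsewhere. The iteration uses multiplicative weights \cite{ahk}. Related methods have been applied to the linear program of an MDP, with bounds polynomial in $1/(1-\gamma)$ \cite{jin}. We penalize violations of flow conservation over a hierarchy of clusters, as Sherman does for minimum-cost flows \cite{sherman}. The use of multiplicative weights on an exponentially large program to obtain a space bound follows \cite{jjuw}. The computation simulated in Theorem 3 is an interactive proof of Goldwasser, Kalai and Rothblum \cite{gkr}.

\section{Overview of superprocesses and the primal-dual algorithm}
\label{sec:overview}

A superprocess has $k\ge2$ arms. Arm $a$ is a finite MDP with state set $\mathcal S_a$, and these sets are disjoint. Each action $u$ belongs to a single state $i$ and has transition probabilities $P_{ij}(u)$. The arms have $n$ states and $m$ actions in total.

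A \emph{joint state} is an element $x$ of $\mathcal X=\mathcal S_1\times\cdots\times\mathcal S_k$. A \emph{move} is a pair $(x,u)$, where $u$ belongs to one of $x_1,\ldots,x_k$. It changes only that coordinate, and we write $P_{xy}(u)$ for its transition probabilities. We are given an initial state $x^0$ and a discount factor $\gamma\in(0,1)$. All data are rational and written in binary, and $N$ is the length of the input.

In the cost problem each action has a cost $c(u)\ge0$, and $v^*(x)$ is the least expected discounted cost from $x$. An approximation within a factor $F$ is a number in $[v^*(x^0),Fv^*(x^0)]$. In the reward problem each action has a reward $r(u)\ge0$, and $V^*(x)$ is the greatest expected discounted reward. A $(1-\epsilon)$-approximation is a number in $[(1-\epsilon)V^*(x^0),V^*(x^0)]$.

Consider the algorithm of \cite{cogill} applied to a single arm with costs. It starts from $v=0$ and an empty set $G$ of states, and it maintains the dual constraints $v_i\le c(u)+\gamma\sum_jP_{ij}(u)v_j$. For each state in $G$ it holds one action whose constraint is kept tight. It moves $v$ along a direction $\hat v\le\mathbf 1$, equal to one outside $G$, until another constraint stops it. Then either a state joins $G$, or the action held at a state of $G$ is \emph{exchanged}. The algorithm ends when $G$ contains every state. The next lemma identifies its trajectory with the retirement function of \cite{whittle}.

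\head{Lemma 1:} Let $\phi(t)$ be the vector reached when the step lengths add up to $t$, and let $\phi(t)$ be the final vector for all larger $t$. Then $\phi(t)$ is the unique solution of
\begin{equation}
\label{eqn:retire}
\phi_i(t)=\min\Big\{t,\ \min_u\Big(c(u)+\gamma\sum_jP_{ij}(u)\phi_j(t)\Big)\Big\}.
\end{equation}
Moreover, there is a finitely supported random variable $W_i\ge0$ with $\phi_i(t)=\E\min\{W_i,t\}$ for all $t\ge0$.

\head{Proof:} The vector $\phi(t)$ is dual feasible and is at most $t\mathbf 1$. A state outside $G$ has $\phi_i(t)=t$, and a state in $G$ has a tight constraint. This gives (\ref{eqn:retire}), whose right-hand side is a contraction.

Equation (\ref{eqn:retire}) is Bellman's equation for the arm with an added option to stop at cost $t$. So $\phi_i$ is the minimum of finitely many affine functions with slopes in $[0,1]$. It vanishes at $0$ and is eventually constant. Define $W_i$ by letting $\Pr(W_i>t)$ be the right derivative of $\phi_i$ at $t$. \done

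The positive atoms of $W_i$ are the breakpoints of $\phi_i$. For an action $u$ at state $i$, let
\[
s_u(t)=c(u)+\gamma\sum_jP_{ij}(u)\phi_j(t)-\phi_i(t)\ \ge\ 0
\]
be the slack of its constraint along the trajectory. For a joint state $x$, take $W_{x_1},\ldots,W_{x_k}$ independent, and let
\[
\Lambda(x)=\E\min_aW_{x_a},\qquad W_{-a}=\min_{b\ne a}W_{x_b}.
\]
The function $\Lambda$ is known as the Whittle integral. We will use the following form of the bound it provides.

\head{Lemma 2 \cite{whittle,brown}:} For a move $(x,u)$ of arm $a$, let $\Delta(x,u)=\E\,s_u(W_{-a})\ge0$. The cost of any policy, with moves $(x^t,u^t)$, equals
\begin{equation}
\label{eqn:slack}
\Lambda(x^0)+\E\sum_{t\ge0}\gamma^t\Delta(x^t,u^t).
\end{equation}

\head{Proof:} Conditioning on $W_{-a}$ gives $\Lambda(x)=\E\,\phi_{x_a}(W_{-a})$. A move of arm $a$ does not change the law of $W_{-a}$, so
\[
c(u)+\gamma\sum_yP_{xy}(u)\Lambda(y)-\Lambda(x)=\Delta(x,u).
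\]
Apply this to $(x^t,u^t)$, multiply by $\gamma^t$, take expectations, and sum over $t$. \done

Two observations will guide the rest of the paper.

\head{Observation 1:} Suppose that no exchange occurs in any arm, and that state $i$ joins $G$ at time $t_i$. Then $W_i\ge t_i$, and the action held at $i$ has zero slack for all $t\ge t_i$. Taking this action in the arm with the smallest $t_{x_a}$ gives $\Delta=0$, so this policy is optimal. This is the index theorem of \cite{gittins,whittle}.

\head{Observation 2:} In general, a move has $\Delta=0$ exactly when its constraint is tight at every atom of $W_{-a}$. An action that is exchanged out for a short interval of $t$ is therefore sensitive to whether another arm has a breakpoint in that interval. Section~\ref{sec:costs} uses this to pass information between arms.

\section{Primal-dual for superprocesses with rewards}
\label{sec:rewards}

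Until Section~\ref{subsec:relative} we consider a more general problem, in which the reward $r(x,u)\ge0$ may depend on the entire joint state. We assume that
\begin{equation}
\label{eqn:normal}
V^*(x)\le1\quad\text{for all }x\in\mathcal X,
\end{equation}
and we seek an additive error $\epsilon\in(0,1)$. For example, (\ref{eqn:normal}) holds whenever all rewards lie in $[0,1-\gamma]$.

A primal vector assigns a number $f(x,u)\ge0$ to each move. Its arrivals, departures and imbalance at $y$ are
\[
\alpha(y)=\mathbf 1[y=x^0]+\gamma\sum_{x,u}f(x,u)P_{xy}(u),\qquad
\beta(y)=\sum_uf(y,u),\qquad \delta(y)=\beta(y)-\alpha(y).
\]
We extend these functions to sets by summation. The \emph{occupation measure} of a policy records the expected discounted number of uses of each move, and it has $\delta=0$. For a function $v$ on $\mathcal X$, let
\[
A_v(x,u)=r(x,u)+\gamma\sum_yP_{xy}(u)v(y)-v(x).
\]
The Lagrangian of the linear program for the joint MDP can be written in two ways:
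\begin{equation}
\label{eqn:lagrange}
\mathcal L(f,v)=\sum_{x,u}f(x,u)r(x,u)-\sum_y\delta(y)v(y)=v(x^0)+\sum_{x,u}f(x,u)A_v(x,u).
\end{equation}
An occupation measure has total mass $1/(1-\gamma)$, and this is how the discount factor enters the usual analysis. We will give each move a length such that every policy travels only a polynomial distance. We will then use only dual vectors for which $A_v$ is small on short moves.

\subsection{First-passage distances}

For states $i,j$ of the same arm, let $\rho(i,j)$ be the maximum of $\E\gamma^\tau$ over policies for that arm alone, where $\tau$ is the first-passage time from $i$ to $j$ and $\gamma^\infty=0$. Thus $\rho(j,j)=1$, and
\[
\rho(i,j)=\max_u\ \gamma\sum_{i'}P_{ii'}(u)\rho(i',j)\quad\text{for }i\ne j.
\]
These numbers can be computed in polynomial time by linear programming. Define
\[
d(i,j)=1-\rho(i,j)\rho(j,i).
\]
Note that $d(i,i)=0$, and that $0<d(i,j)\le1$ for $i\ne j$.

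\head{Lemma 3:} Under any policy for the superprocess, the expected discounted number of transitions from $i$ to $j\ne i$ is at most $1/d(i,j)$.

\head{Proof:} Let $a$ be the arm containing $i$ and $j$. The process $\gamma^t\rho(x^t_a,j)$ is a supermartingale, whichever arms are played. The same holds with $i$ in place of $j$. Let $t_1<t_2<\cdots$ be the times at which arm $a$ moves from $i$ to $j$. Between times $t_s+1$ and $t_{s+1}+1$, the arm passes from $j$ to $i$ and back to $j$. Applying optional stopping to these two passages gives
\[
\E\gamma^{t_{s+1}}\le\rho(j,i)\rho(i,j)\,\E\gamma^{t_s}.
\]
Since $\E\gamma^{t_1}\le1$, the claim follows by summing a geometric series. \done

\noindent\textbf{Example 1: A long horizon with a short length.} Suppose an arm alternates between states $1$ and $2$, except that from state $2$ it is absorbed in state $3$ with a small probability $z$. Then $d(1,2)=1-\gamma^2(1-z)$ and $d(2,3)=1$. If the arm is played forever from state $1$, the expected discounted number of transitions from $1$ to $2$ is exactly $1/d(1,2)$. This can be arbitrarily large, but the total length of these transitions is $1$.

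\vspace{3mm}

We next arrange the joint states in a hierarchy. Let $R=n-k$. For $\ell=1,\ldots,R$, choose a pair $e_\ell=\{i,j\}$ minimizing $d(i,j)$ among the pairs that lie in one arm and are not yet connected by $e_1,\ldots,e_{\ell-1}$. Write $d_\ell$ for this minimum, so that $d_1\le\cdots\le d_R$. Let
\[
D_0=0,\qquad D_\ell=d_1+\cdots+d_\ell\quad(1\le\ell\le R),\qquad D_{R+1}=1.
\]
For $0\le\ell\le R$, let $C_\ell(x)$ be the set of $y\in\mathcal X$ such that every $y_a$ is connected to $x_a$ by $e_1,\ldots,e_\ell$. These sets form a partition $\mathcal P_\ell$ of $\mathcal X$. The partitions are nested, $\mathcal P_0$ consists of singletons, and $\mathcal P_R=\{\mathcal X\}$.

Finally, consider a move $(x,u)$ in which $u$ belongs to state $i$. Its \emph{length} $w(x,u)$ is the number
\[
r(x,u)+(1-\gamma)+\sum_jP_{ij}(u)d(i,j),
\]
rounded up to a power of two with a possibly negative integer exponent.

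\subsection{Primal-dual updates}

Let
\[
\theta=\frac{\epsilon}{4n^4},\qquad T=\left\lceil\frac{n+\lceil\log_2m\rceil}{\theta^2}\right\rceil.
\]

\head{Scaled primal-dual algorithm:}
\begin{enumerate}
\item Initialize $q(x,u)=1$ for every move.
\item Let $Q=1+\sum_{x,u}q(x,u)$, and form the primal vector
\[
f(x,u)=\frac{2n^2}{w(x,u)}\cdot\frac{q(x,u)}{Q}.
\]
\item Using the imbalance $\delta$ of $f$, form the dual vector
\[
v(x)=\sum_{\ell=1}^{R+1}D_\ell\,\mathbf 1\big[\delta(C_{\ell-1}(x))>0\big],
\]
and record $\mathcal L(f,v)$.
\item For every move, update
\[
q(x,u):=q(x,u)\left(1+\theta\,\frac{A_v(x,u)}{n^2w(x,u)}\right).
\]
\item If fewer than $T$ values have been recorded, go to Step 2. Otherwise return the largest recorded value and the corresponding $f$.
\end{enumerate}

The analysis has three parts. Lemma 4 bounds both the primal and the dual side in terms of $w$. Lemma 5 shows that each recorded value is earned by some policy, although $f$ need not be feasible. Lemma 6 shows that one of the recorded values is nearly optimal.

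\head{Lemma 4:} Every occupation measure $f$ satisfies $\sum_{x,u} f(x,u)w(x,u)\le2n^2$. Every $v$ formed in Step 3 satisfies $|A_v(x,u)|\le n^2w(x,u)$ for all moves.

\head{Proof:} Sum the three terms in the definition of $w$ against $f$. The first contributes at most $1$ by (\ref{eqn:normal}), and the second contributes $1$. The third contributes at most $n(n-1)$ by Lemma 3. The total is at most $n^2$, and rounding at most doubles it.

For the second claim, note that $0\le v\le1+R(R+1)/2\le n^2$. Suppose that $x$ and $y$ differ in only one arm, where they have states $i$ and $j$. The $\ell$-th term of $v$ can differ at $x$ and $y$ only if $i$ and $j$ are not connected by $e_1,\ldots,e_{\ell-1}$. In that case $\ell\le R$ and the pair $\{i,j\}$ was a candidate for $e_\ell$, so $D_\ell\le\ell d_\ell\le n\,d(i,j)$. Therefore $|v(x)-v(y)|\le n^2d(i,j)$. The claim now follows from
\[
A_v(x,u)=r(x,u)-(1-\gamma)v(x)+\gamma\sum_yP_{xy}(u)\big(v(y)-v(x)\big).
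\]
\done

In particular, the weights $q$ remain positive.

\head{Lemma 5:} Let $f\ge0$ be any primal vector, and let $v$ be formed from it as in Step 3. There is a policy whose reward from $x^0$ is at least $\mathcal L(f,v)$.

\head{Proof:} We first match arrivals to departures, working upward through the partitions. Let $\alpha_0=\alpha$ and $\beta_0=\beta$. For $\ell=0,\ldots,R$, and for $x,y$ in the same set $C\in\mathcal P_\ell$, let
\[
\mu_\ell(x,y)=\frac{\alpha_\ell(x)\beta_\ell(y)}{\max\{\alpha_\ell(C),\beta_\ell(C)\}},
\]
where $0/0=0$. For other pairs let $\mu_\ell(x,y)=0$. Then let
\[
\alpha_{\ell+1}(x)=\alpha_\ell(x)-\sum_y\mu_\ell(x,y),\qquad
\beta_{\ell+1}(y)=\beta_\ell(y)-\sum_x\mu_\ell(x,y).
\]
These numbers are nonnegative. Stage $\ell$ removes equal amounts of arrivals and departures from each $C\in\mathcal P_\ell$, and it exhausts one of the two. Since the partitions are nested, $\beta_{\ell+1}(C)=\max\{\delta(C),0\}$ for $C\in\mathcal P_\ell$. Hence
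\begin{equation}
\label{eqn:penalty}
\sum_{\ell=1}^{R+1}D_\ell\,\beta_\ell(\mathcal X)=\sum_y\delta(y)v(y).
\end{equation}

The policy alternates between two phases, beginning with the first.
\begin{itemize}
\item At $x$, choose a pair $(\ell,y)$ with probability $\mu_\ell(x,y)/\alpha(x)$. Steer each arm in turn from $x_a$ to $y_a$ along the path formed by $e_1,\ldots,e_\ell$, using an optimal first-passage policy for each pair on the path. With the remaining probability, or if $\alpha(x)=0$, follow a fixed arbitrary policy forever.
\item Once $y$ is reached, take action $u$ with probability $f(y,u)/\beta(y)$.
\end{itemize}
Let $g(x)$ and $h(y)$ be the rewards of this policy when started in the first and second phases, with $h(y)=0$ if $\beta(y)=0$. Both lie in $[0,1]$ by (\ref{eqn:normal}).

The steering time $\tau$ may be infinite. However, $\E\gamma^\tau$ is a product of terms $\rho(i,j)\ge1-d(i,j)$ over distinct pairs among $e_1,\ldots,e_\ell$, so $\E\gamma^\tau\ge1-D_\ell$. Since rewards are nonnegative, choosing $(\ell,y)$ earns at least $h(y)-D_\ell$. The total mass of $\mu_\ell$ is at most $\beta_\ell(\mathcal X)$, and $\sum_{\ell,x}\mu_\ell(x,y)=\beta(y)-\beta_{R+1}(y)$. Therefore
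\[
\sum_x\alpha(x)g(x)\ \ge\ \sum_{\ell=0}^R\sum_{x,y}\mu_\ell(x,y)\big(h(y)-D_\ell\big)
\ \ge\ \sum_y\beta(y)h(y)-\sum_{\ell=1}^{R+1}D_\ell\,\beta_\ell(\mathcal X).
\]
The definitions of the second phase and of $\alpha$ give
\[
\sum_y\beta(y)h(y)=\sum_{x,u}f(x,u)r(x,u)+\sum_x\alpha(x)g(x)-g(x^0).
\]
Combining these two relations with (\ref{eqn:penalty}) and (\ref{eqn:lagrange}) yields $g(x^0)\ge\mathcal L(f,v)$. \done

\head{Lemma 6:} The value returned by the algorithm is at least $V^*(x^0)-\epsilon$.

\head{Proof:} We use a subscript $t$ for the quantities in iteration $t$. Let $f^*$ be the occupation measure of an optimal policy, and define the following functions of a move:
\[
p^*=\frac{f^*w}{2n^2},\qquad h_t=\frac{A_{v_t}}{n^2w}.
\]
By Lemma 4, $p^*$ has total mass at most one and $|h_t|\le1$. Let $H_t=\sum q_th_t/Q_t$ and $H_t^*=\sum p^*h_t$, where the sums run over moves. Since $f^*$ has zero imbalance, (\ref{eqn:lagrange}) gives
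\begin{equation}
\label{eqn:two}
\mathcal L(f_t,v_t)=v_t(x^0)+2n^4H_t,\qquad V^*(x^0)=\mathcal L(f^*,v_t)=v_t(x^0)+2n^4H_t^*.
\end{equation}

We have $Q_{t+1}=Q_t(1+\theta H_t)$ and $Q_1\le m2^n$. By the choice of $T$,
\[
\ln Q_{T+1}\le\theta^2T+\theta\sum_tH_t.
\]
Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, every move satisfies
\[
\ln Q_{T+1}\ge\ln q_{T+1}(x,u)\ge\theta\sum_th_t(x,u)-\theta^2T.
\]
Average these inequalities with weights $p^*$, and put the remaining weight on the inequality $\ln Q_{T+1}\ge0$. This gives $\ln Q_{T+1}\ge\theta\sum_tH_t^*-\theta^2T$. It follows that $H_t\ge H_t^*-2\theta$ for some $t$. By (\ref{eqn:two}), the value recorded in that iteration is at least $V^*(x^0)-4n^4\theta=V^*(x^0)-\epsilon$. \done

\head{Theorem 1:} Suppose that the rewards $r(x,u)\ge0$ satisfy (\ref{eqn:normal}). For every discount factor, the scaled primal-dual algorithm stops after
\[
O\big(n^8(n+\log m)/\epsilon^2\big)
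\]
iterations. It yields a number $U\ge V^*(x^0)-\epsilon$ and a policy with reward at least $U$. Suppose also that the rewards have a common denominator of polynomial length and can be computed in polynomial space. Then $U$, and each probability used by the policy, can be computed in space polynomial in $N$ and $1/\epsilon$.

\head{Proof:} Only the space bound remains to be shown. We may assume that $1/\epsilon$ is an integer. The dual vector $v_t$ is determined by the bits $\mathbf 1[\delta_t(C)>0]$, and a set $C\in\mathcal P_\ell$ can be named by $\ell$ and one of its elements.

The lengths $w$ are powers of two between $1-\gamma$ and $4$. So all the numbers $h_t(x,u)$ in the proof of Lemma 6 have a common denominator of polynomial length. For each $t$, the same is then true of the weights $q_t(x,u)$, each of which is a product of fewer than $T$ factors. It follows that $Q_t$, $f_t(x,u)$, $\delta_t(C)$ and $\mathcal L(f_t,v_t)$ have polynomial length, as do the partial sums that define them.

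To compute one bit of iteration $t$, we enumerate the moves and accumulate these sums. Each weight is recomputed when needed, using recursive calls for bits of earlier iterations. The recursion has depth at most $T$, and each call uses polynomial space. The same procedure computes $U$ and any entry of $f$.

In the proof of Lemma 5, for $\ell\ge1$ and $C\in\mathcal P_\ell$, the numbers $\beta_\ell(C)$ and $\alpha_\ell(C)$ are the sums of the positive and negative parts of $\delta(C')$ over the sets $C'\in\mathcal P_{\ell-1}$ inside $C$. Each of $\alpha_\ell(x)$ and $\beta_\ell(x)$ is obtained from $\alpha(x)$ or $\beta(x)$ by multiplying by at most $n$ ratios of such polynomial-length numbers. So the probabilities used by the policy can also be computed in polynomial space. \done

\subsection{From additive to relative error}
\label{subsec:relative}

We now return to rewards $r(u)$ that depend only on the action. Rescaling them to satisfy (\ref{eqn:normal}) does not by itself give a relative error, since a rarely reached state may be worth exponentially more than $x^0$. We remove such states first.

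\head{Theorem 2:} For any superprocess with nonnegative rewards, a $(1-\epsilon)$-approximation of $V^*(x^0)$ and a policy earning at least that amount can be computed in space polynomial in $N$ and $1/\epsilon$. The number of primal-dual iterations is polynomial in $n$, $\log m$ and $1/\epsilon$.

\head{Proof:} Let $V_a$ be the optimal value function of arm $a$ played alone. Then
\begin{equation}
\label{eqn:sandwich}
\max_aV_a(x_a)\le V^*(x)\le\sum_aV_a(x_a),
\end{equation}
where the upper bound holds because $v(x)=\sum_aV_a(x_a)$ has $A_v\le0$. Let $M=\sum_aV_a(x^0_a)$. We may assume that $M>0$. Let $B=3kM/\epsilon$ and $\xi=M^2/B$, so that $3\xi\le\epsilon V^*(x^0)$.

Call a state $i$ of arm $a$ \emph{rich} if $V_a(i)\ge B$. No initial state is rich. Form a modified superprocess by making each rich state absorbing with reward zero, and by adding $\gamma\sum_{j\text{ rich}}P_{ij}(u)V_a(j)$ to the reward of each action at every other state $i$. In the modified arm, states that are not rich keep the value $V_a$. By (\ref{eqn:sandwich}), all modified joint values are at most $kB$.

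Fix a policy. Let $\tau$ be the first time that some arm is rich, let $a$ be that arm, and let
\[
Y=\E\Big[\sum_{t<\tau}\gamma^tr(u^t)+\gamma^\tau V_a(x^\tau_a)\Big].
\]
In the modified process the policy earns at least $Y$. In the original process we can earn $Y$ by following the policy until time $\tau$ and then playing arm $a$ alone. In either process, (\ref{eqn:sandwich}) shows that the policy earns at most
\[
Y+\E\Big[\gamma^\tau\sum_{b\ne a}V_b(x^\tau_b)\Big].
\]
To bound the last term, let $\Psi(x)=\sum_{b<b'}V_b(x_b)V_{b'}(x_{b'})$. Only one arm moves at a time, so $\gamma^t\Psi(x^t)$ is a supermartingale up to time $\tau$. We have $\Psi(x^0)\le M^2$ and $\Psi(x^\tau)\ge B\sum_{b\ne a}V_b(x^\tau_b)$. The last term is therefore at most $\xi$.

So a policy for either process gives a policy for the other that earns at most $\xi$ less. Apply Theorem 1 to the modified process, with rewards divided by $kB$ and with accuracy $\xi/(kB)=\epsilon^2/(9k^3)$. After scaling back, we obtain a number $U\ge V^*(x^0)-2\xi$ and a policy for the original process with reward at least $U-\xi\ge(1-\epsilon)V^*(x^0)$. We return $U-\xi$. \done

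\section{Analysis of superprocesses with costs}
\label{sec:costs}

Subtracting costs from a constant turns them into rewards, so Theorem 1 also approximates costs to within $\epsilon\max_uc(u)/(1-\gamma)$. In this section we show that a relative error is much harder to obtain.

A \emph{verifier} is a one-tape Turing machine in which each non-halting state has two possible transitions. In a \emph{choice} state the transition is selected by a strategy that sees the whole history. In a \emph{coin} state it is selected uniformly at random. We call an input \emph{good} if some strategy accepts with probability one, and \emph{bad} if every strategy rejects with probability at least $1/2$.

For every language in PSPACE there is a polynomial time verifier for which all members are good and all nonmembers are bad \cite{shamir}. For every language in EXPTIME there is such a verifier that uses polynomial space and exponential time. The latter fact is a scaled-up form of a result in \cite{gkr}, and is proved as Lemma 10 in the appendix.

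\subsection{Simulating a verifier with flags}

Fix a verifier and an input. Suppose that on every run the head moves at each step, stays within cells $1,\ldots,k$ for some $k\ge2$, and halts within $T/4$ steps. Each cell will become an arm.

A cell has states $\mathrm{idle}(s)$, $\mathrm{head}(s,q)$, $\mathrm{send}(s,q,d)$ and $\mathrm{receive}(s,q,d)$. Here $s$ is a tape symbol, $q$ is a machine state, and $d=\pm1$ is a direction. Cell $a$ has the following actions, of which the last three kinds carry a guard.
\begin{enumerate}
\item From $\mathrm{head}(s,q)$, carry out a transition $(s',q',d)$ of the machine and go to $\mathrm{send}(s',q',d)$. A choice state gives two actions, and a coin state gives one action with two equally likely outcomes. An accepting state has a single action that stays in place. A rejecting state has no action.
\item From $\mathrm{idle}(s)$ go to $\mathrm{receive}(s,q,d)$, provided that cell $a-d$ is in a state $\mathrm{send}(\cdot,q,d)$.
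\item From $\mathrm{send}(s,q,d)$ go to $\mathrm{idle}(s)$, provided that cell $a+d$ is in a state $\mathrm{receive}(\cdot,q,d)$.
\item From $\mathrm{receive}(s,q,d)$ go to $\mathrm{head}(s,q)$, provided that cell $a-d$ is idle.
\end{enumerate}
Actions whose guards refer to a cell outside the tape are omitted. The initial joint state $x^0$ encodes the initial configuration, with one head cell and all other cells idle. If the guards are respected, actions of the four kinds must occur in this order, and together they perform one step of the machine. Play can then continue forever if the machine accepts. If it rejects, no action is permitted after at most $T$ moves.

A superprocess has no guards, so we will enforce them through costs. For each guarded action we introduce a \emph{flag}. Its \emph{reader} is the cell containing the action, and its \emph{owner} is the neighbor named in the guard. The flag is \emph{raised} in those states of the owner in which the guard fails.

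We also give each cell $a$ two \emph{exit flags}. They are read by $a$, owned by the cyclic predecessor of $a$, and raised in all of the owner's states listed above. Number all the flags $1,\ldots,L$. Each cell owns or reads a bounded number of them, so $L=O(k)$. Let $F(i)$ be the set of flags raised in state $i$.

\subsection{Arms with prescribed trajectories}

Let $K>1$ be a rational parameter, and set
\[
\gamma=1-\frac1{8kT},\qquad p=1-\frac1{4T},\qquad \eta=1-\gamma p,\qquad
\kappa=\frac{\gamma(1-p)}{\eta},\qquad\lambda=\frac1{4L}.
\]
Since $1-\kappa=(1-\gamma)/\eta\le1/(2k)$, we have
\begin{equation}
\label{eqn:params}
\kappa\le\gamma,\qquad\kappa^k\ge\tfrac12,\qquad\eta\ge\tfrac1{4T},\qquad(\gamma p)^T\ge\tfrac12.
\end{equation}

Flag $j$ is assigned the interval $I_j=(K^{2j-2},K^{2j})$, and we let $I_0=(0,1)$. Following Observation 2, the owner will have a breakpoint at $K^{2j-1}$ exactly when the flag is raised. The guarded action will have positive slack on $I_j$.

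Let $e_{aj}=1$ if cell $a$ owns or reads flag $j$, and let $e_{aj}=0$ otherwise, including when $j=0$. Define slopes
\[
\sigma_{a0}=1,\qquad\sigma_{aj}=\sigma_{a,j-1}\,K^{-e_{aj}}(1-\lambda)^{e_{a,j-1}}.
\]
Each flag involves exactly two cells, so for $1\le j\le L$,
\begin{equation}
\label{eqn:product}
\prod_a\sigma_{aj}=K^{-2j}(1-\lambda)^{2j-2}\in\big[\tfrac12K^{-2j},\,K^{-2j}\big].
\end{equation}
Let $g_a$ be the continuous function with $g_a(0)=0$, slope $\sigma_{aj}$ on $I_j$, and slope zero after $K^{2L}$.

When $e_{aj}=1$, let $\psi_{aj}$ be the tent function that vanishes outside $I_j$, has slope $\lambda(K-1)\sigma_{aj}$ on the part of $I_j$ before $K^{2j-1}$, and has slope $-\lambda(1-1/K)\sigma_{aj}$ on the rest of $I_j$. Its rise and its fall are both equal to
\begin{equation}
\label{eqn:height}
\psi_{aj}(K^{2j-1})=\lambda(K-1)^2K^{2j-2}\sigma_{aj}.
\end{equation}
For a set $F$ of such flags, write $\psi_{aF}=\sum_{j\in F}\psi_{aj}$. Let $Z_a$ consist of $K^{2L}$ and the points $K^{2j-2}$, $K^{2j-1}$ and $K^{2j}$ for all $j$ with $e_{aj}=1$. This set has bounded size.

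\head{Lemma 7:} Let $F$ be a set of flags owned or read by $a$, and let $\omega\in[0,1]$. There is a distribution $\nu_a(F,\omega)$ of a point $z\in Z_a$ such that
\[
\E\min\{z,t\}=g_a(t)+\omega\psi_{aF}(t)\quad\text{for all }t\ge0.
\]
Its mass at $K^{2j-1}$ is at least $\omega\lambda(K-1)\sigma_{aj}$ if $j\in F$, and is zero otherwise.

\head{Proof:} Within $I_j$, the slope of $g_a+\omega\psi_{aF}$ is nonincreasing and lies between $(1-\lambda)^{e_{aj}}\sigma_{aj}$ and $K^{e_{aj}}\sigma_{aj}$. By the definition of $\sigma_{aj}$, the upper bound for $I_j$ equals the lower bound for $I_{j-1}$. So the slope decreases from one to zero, and it changes only at points of $Z_a$. Let the mass at each point be the drop in slope there. \done

We can now define arm $a$. Its \emph{free} states are the states of cell $a$. It also has a \emph{terminal} state for each $z\in Z_a\cup\{0\}$, which is absorbing and costs $(1-\gamma)z$ per period. A free state $i$ has the following actions. They all have cost zero and are always available.
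\begin{itemize}
\item For each action $u$ of the cell at $i$ there is a \emph{machine action}. Let $B(u)$ consist of the flag of $u$, or be empty if $u$ has no guard. With probability $p$ the arm moves as the cell would. Otherwise it moves to a terminal state drawn from $\nu_a(F(i)\cup B(u),1)$.
\item For each of the two exit flags $j$ read by $a$ there is an \emph{exit action}. With probability $\kappa/\gamma$ the arm moves to a terminal state drawn from $\nu_a(F(i)\cup\{j\},\eta)$. Otherwise it moves to the terminal state $0$.
\end{itemize}
Lemma 8 computes the trajectory of Cogill's algorithm on these arms. Lemma 9 then shows that the bound $\Lambda(x^0)$ is attained for good inputs, and is missed by a wide margin for bad ones.

\head{Lemma 8:} A terminal state $z$ has $\phi_z(t)=\min\{z,t\}$, and its action has zero slack for $t\ge z$. A free state $i$ of arm $a$ has
\[
\phi_i=\kappa\big(g_a+\eta\,\psi_{aF(i)}\big).
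\]
The exit action with flag $j$ has slack $\kappa\eta\,\psi_{aj}$. A machine action $u$, whose cell action leads to the possibly random state $i'$, has slack
\[
s_u=\kappa\eta\big(\psi_{aB(u)}+\gamma p\,\E\,\psi_{aF(i')}\big).
\]

\head{Proof:} By Lemma 1, it suffices to check that these functions solve (\ref{eqn:retire}). This is immediate for terminal states. For an exit action, Lemma 7 shows that the discounted value of the next state is
\[
\kappa\big(g_a+\eta\psi_{aF(i)}+\eta\psi_{aj}\big)=\phi_i+\kappa\eta\,\psi_{aj}.
\]
For a machine action, the sets $F(i)$ and $B(u)$ are disjoint and $\gamma(1-p)=\kappa\eta$. So the discounted value of the next state is
\[
\gamma p\,\kappa\big(g_a+\eta\,\E\,\psi_{aF(i')}\big)+\kappa\eta\big(g_a+\psi_{aF(i)}+\psi_{aB(u)}\big).
\]
Since $\gamma p+\eta=1$, subtracting $\phi_i$ gives the stated slack.

All these slacks are nonnegative. The two exit flags have disjoint intervals, so at every $t$ at least one exit action has zero slack. Finally, $\phi_i(t)\le t$ by Lemma 7. \done

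\head{Lemma 9:} Let $\Lambda_0=\Lambda(x^0)$ and
\[
\Gamma=2^{-12}\,\frac{(K-1)^3}{(KLT)^2}.
\]
Then $1/2\le\Lambda_0\le L+1$. If the input is good, then $v^*(x^0)=\Lambda_0$. If the input is bad, then $v^*(x^0)\ge\Lambda_0+\Gamma$.

\head{Proof:} We have $\Lambda(x)=\int_0^\infty\prod_a\phi_{x_a}'(t)\,dt$. At $x^0$, only the owner of flag $j$ can have a nonconstant slope on $I_j$, and the slope of its tent integrates to zero. Therefore
\begin{equation}
\label{eqn:lambda}
\Lambda_0=\kappa^k\Big(1+\sum_{j=1}^L(K^{2j}-K^{2j-2})\prod_a\sigma_{aj}\Big).
\end{equation}
The bounds on $\Lambda_0$ follow from (\ref{eqn:params}) and (\ref{eqn:product}).

We will use three facts given by Lemmas 7 and 8. Every $W_i$ takes values in $\{0,1,K,\ldots,K^{2L}\}$, and among these points $\psi_{aj}$ is nonzero only at $K^{2j-1}$. For a free state $i$, the point $K^{2j-1}$ is an atom of $W_i$ only if $j\in F(i)$. For a terminal state $z$, the variable $W_z$ is the constant $z$.

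\emph{Suppose the input is good.} By Lemma 2, it suffices to give a policy all of whose moves have $\Delta=0$. There are three cases.

While all arms are free, respect the guards and follow a strategy that always accepts. The slack of the chosen action of arm $a$ consists of tents for flags owned by $a$, and possibly a tent for the flag of the action, which is not raised. No other arm has an atom at the peak of any of these tents. So $\Delta=0$.

When there are both free and terminal arms, choose a free arm $a$ whose cyclic predecessor is terminal. No free arm owns the two exit flags read by $a$, so no free arm has an atom at their peaks. Among the terminal arms, only the smallest $z$ can be a value of $W_{-a}$. Hence at least one of the two peaks is not an atom of $W_{-a}$. The corresponding exit action has $\Delta=0$.

When all arms are terminal, play an arm $a$ with the smallest $z$. Then $W_{-a}\ge z$, and again $\Delta=0$.

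\emph{Suppose the input is bad.} Call a move a \emph{violation} if all arms are free and the move is an exit action or a machine action whose guard fails. A violation by arm $a$ has slack at least $\kappa\eta\,\psi_{aj}$, for some flag $j$ that is raised by its owner $b$. By Lemmas 7 and 8,
\[
\Pr(W_{x_b}=K^{2j-1})\ge\kappa\eta\lambda(K-1)\sigma_{bj},\qquad
\Pr(W_{x_{b'}}>K^{2j-1})=\kappa\sigma_{b'j}\quad\text{for }b'\ne a,b.
\]
The product of these probabilities is a lower bound on $\Pr(W_{-a}=K^{2j-1})$. Using (\ref{eqn:height}), and then (\ref{eqn:params}) and (\ref{eqn:product}), we find that every violation has
\[
\Delta\ \ge\ \kappa^k\eta^2\lambda^2(K-1)^3K^{2j-2}\prod_{a'}\sigma_{a'j}\ \ge\ 4\Gamma.
\]

Fix a deterministic policy. Run it with the termination of machine actions switched off, so that each such action moves as the cell would. Until its first violation, the policy acts as a strategy for the verifier. Extend this strategy arbitrarily after that point. The strategy rejects with probability at least $1/2$, and in a rejecting configuration every move is a violation. So if $\pi_t$ is the probability that the first violation occurs at time $t$ in this run, then $\sum_{t\le T}\pi_t\ge1/2$.

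In the actual process, the first violation occurs at time $t$ with probability $p^t\pi_t$. By (\ref{eqn:slack}) and (\ref{eqn:params}), the cost of the policy is at least
\[
\Lambda_0+4\Gamma\sum_{t\le T}(\gamma p)^t\pi_t\ \ge\ \Lambda_0+\Gamma.
\]
Some deterministic policy is optimal, so this completes the proof. \done

\subsection{Consequences for approximation}

The bound on $\Lambda_0$ does not depend on $K$, whereas $\Gamma$ grows linearly in $K$. So we can make a single violation in an exponentially long run far more expensive than an entire run with no violations.

\head{Theorem 3:} Fix $\zeta\in(0,1)$. Approximating the optimal cost of a superprocess within a factor $2^{N^{1-\zeta}}$ is EXPTIME-complete, even when the number of states and actions of each arm is bounded by an absolute constant. It is also EXPTIME-hard to find the first move of a deterministic policy whose cost is within this factor of optimal. In particular, neither problem has a polynomial time algorithm.

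\head{Proof:} The joint MDP has at most $2^n$ states, so linear programming solves it exactly in exponential time.

For hardness, fix an EXPTIME-complete language and its verifier from Lemma 10. For an input of length $\ell$, the numbers $k$, $L$ and $\log T$ are polynomial in $\ell$, and the arms have bounded size. Take $K=2^h$ for a positive integer $h$. Every number in the construction has $O(Lh+\log(kT))$ bits. So there is a polynomial $P$, not depending on $h$, such that
\[
N\le P(\ell)\,h\qquad\text{and}\qquad\Gamma/\Lambda_0\ge2^{h-P(\ell)}.
\]
Choose $h$ to be a sufficiently large polynomial in $\ell$, so that $h-P(\ell)>(P(\ell)h)^{1-\zeta}$. Then the superprocess and the number (\ref{eqn:lambda}) can be computed in polynomial time, and $2^{N^{1-\zeta}}\Lambda_0<\Lambda_0+\Gamma$. By Lemma 9, an approximation is smaller than $\Lambda_0+\Gamma$ exactly when the input is in the language.

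For the statement about policies, use a verifier whose first step is a choice between the verifier for the language and the verifier for its complement. Every input is now good, so $v^*(x^0)=\Lambda_0$. Any first move other than the correct choice is either a violation or commits the policy to a verifier for which the input is bad. The proof of Lemma 9 shows that such a policy costs at least $\Lambda_0+\Gamma$. So the first move of an approximately optimal policy decides the language.

The last assertion follows because $\mathrm P\ne\mathrm{EXPTIME}$, by the time hierarchy theorem. \done

It is essential here that $\gamma$ is part of the input, unless PSPACE equals EXPTIME. If some arm has optimal cost zero on its own, then $v^*(x^0)=0$. Otherwise each $W_{x^0_a}$ has mean at least $2^{-\mathrm{poly}(N)}$ and is at most $2^{\mathrm{poly}(N)}$, so $v^*(x^0)\ge\Lambda(x^0)\ge2^{-\mathrm{poly}(N)}$. For fixed $\gamma$, a polynomial horizon therefore determines the optimal cost within a factor of two, and such a horizon can be searched in polynomial space.

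Taking $K$ close to one instead shows that Theorem 2 cannot be improved in kind.

\head{Theorem 4:} Computing a $(1-\epsilon)$-approximation of the optimal reward is PSPACE-complete when the integer $1/\epsilon$ is written in unary, and EXPTIME-complete when it is written in binary.

\head{Proof:} The upper bounds follow from Theorem 2 and from linear programming. For hardness, take $K=1+1/L$. Then $K^{2L}<8$, so the rewards $r(u)=8(1-\gamma)-c(u)$ are nonnegative, and $V^*=8-v^*$. Let $\epsilon=2^{-18}L^{-5}T^{-2}$, which is at most $\Gamma/16$. A $(1-\epsilon)$-approximation has absolute error at most $\Gamma/2$, so by Lemma 9 it distinguishes good inputs from bad ones. For a language in PSPACE, $T$ and $1/\epsilon$ are polynomial in the input length. For a language in EXPTIME, their logarithms are. \done

\section{Conclusions}

We have determined the complexity of approximating a bandit superprocess when the discount factor is part of the input. For rewards, the length of the horizon does not matter. A transition that is used many times can be undone at little loss, so an approximately feasible primal vector can be repaired into a policy. This gives an iteration bound independent of $\gamma$, of the kind Cogill sought for the exact solution of a single MDP, and it places the problem in PSPACE. For costs, the same small loss can far exceed the optimum. The exchanges in Cogill's algorithm can then enforce every step of an exponentially long computation, even though each arm has bounded size. Polynomial time guarantees for discounted cost minimization must therefore restrict the instances in some way other than the size of the arms.

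\section{Appendix}

Section~\ref{sec:costs} needs a verifier that rejects nonmembers with substantial probability. Replacing the universal states of an alternating machine by coins would guarantee only a doubly exponentially small probability, which a parameter $K$ of polynomial length cannot offset. The lemma below follows by padding from the public-coin, logarithmic space interactive proofs for P in \cite{gkr}. We include the argument for completeness.

It uses the sum-check protocol \cite{lfkn}. Let $g$ be a polynomial in $s$ variables over a finite field $\mathbb F$, with degree at most $d$ in each variable. This public-coin protocol reduces a claimed value of $\sum_{y\in\{0,1\}^s}g(y)$ to a claimed value of $g$ at one point of $\mathbb F^s$. It takes time polynomial in $s$, $d$ and $\log|\mathbb F|$. An honest strategy always turns a true claim into a true claim. Under any strategy, a false claim leads to rejection or to a false claim, except with probability at most $sd/|\mathbb F|$.

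\head{Lemma 10 \cite{gkr}:} Every language in EXPTIME has a verifier that uses polynomial space and exponential time on every run, for which all members are good and all nonmembers are bad.

\head{Proof:} Write the computation of a deterministic one-tape machine for the language as a table with rows $f_0,\ldots,f_H:\{0,1\}^s\to\Sigma$. Here $s$ and $\log H$ are polynomial in the input length, and positions are taken modulo $2^s$. There is a fixed local rule $\Phi$ with
\[
f_{t+1}(y)=\Phi\big(f_t(y-1),f_t(y),f_t(y+1)\big).
\]
We may arrange that the input is a member exactly when $f_H(0)$ is a designated symbol.

Embed $\Sigma$ in an explicit field $\mathbb F$ of characteristic two, and extend $\Phi$ to a polynomial of constant degree. Let $\tilde f_t$ be the multilinear extension of $f_t$, and let $\mathrm{eq}$ be that of the equality predicate. Let $\mathrm{next}(y,y')$ be the arithmetization of a polynomial-size formula for $y'=y+1$. Then, for all $z\in\mathbb F^s$,
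\[
\tilde f_{t+1}(z)=\sum_{y_1,y_2,y_3\in\{0,1\}^s}\mathrm{eq}(z,y_2)\,\mathrm{next}(y_1,y_2)\,\mathrm{next}(y_2,y_3)\,
\Phi\big(\tilde f_t(y_1),\tilde f_t(y_2),\tilde f_t(y_3)\big).
\]

The verifier stores a claimed value of one row at one point. It starts with the claim that $\tilde f_H(0)$ is the designated symbol. Given a claim about row $t+1$, it runs the sum-check protocol and obtains a claimed value of the summand at a point $(z_1,z_2,z_3)$. Let $\chi:\mathbb F\to\mathbb F^s$ be the curve of degree at most two that passes through $z_1,z_2,z_3$ at three fixed parameters. The strategy supplies a polynomial $q$ of degree at most $2s$, claimed to equal $\tilde f_t\circ\chi$. The verifier rejects unless the values of $q$ at the three parameters give the claimed value of the summand. It then draws $\xi\in\mathbb F$ uniformly and keeps only the claim $\tilde f_t(\chi(\xi))=q(\xi)$. A claim about row $0$ is checked directly, since $f_0$ is constant outside polynomially many positions.

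For a member, the honest strategy is always accepted. If the claim about the summand is false and $q$ passes the check, then $q\ne\tilde f_t\circ\chi$. The new claim is then false except with probability at most $2s/|\mathbb F|$. So a nonmember is accepted with probability at most $H\cdot\mathrm{poly}(s)/|\mathbb F|$. This is at most $1/2$ for a field whose elements have polynomial length. Each of the $H$ rounds takes polynomial time, and its space is reused. \done

\end{document}
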